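# Persuasive Prediction via Limited Communication: $n$ Samples Are Worth $n^2$ Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

In persuasive prediction, a sender learns from past data how to issue a public prediction that steers a population of receivers, with no common prior. We determine what such a sender can achieve. Call a learner *credible* if, under every data distribution, no receiver gains much by deviating from the public recommendation. For every game and every distribution, the best credible learner with $n$ samples is as powerful as a fully informed Bayesian sender limited to about $n^2$ signals. Recommendations that would be obeyed even if the outcome were known do not count toward this limit.

The proof identifies a learnable proxy for rational behavior, *batch regret*, which every credible learner must control. Optimizing under this proxy gives one algorithm that matches every credible learner over a given class, on every distribution, with roughly the square of its sample size. Finally, we compute the exact value of $2^{\rho N}$ samples when $N$ receivers face independent problems. For $N$ copies of the textbook prosecutor–judge game, the Bayesian utility is reached precisely when $\rho\ge 0.1406\ldots$, although decision calibration reaches it with $O(N)$ samples.

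## 1 Introduction

Information design studies how the release of information changes decisions. In Bayesian persuasion (Kamenica and Gentzkow, 2011), a sender commits to a signaling scheme, and a receiver updates a prior and acts. Both parties are assumed to know that prior. When the sender's observations are high-dimensional, no realistic dataset determines it.

Tang, Zhang, Fang and Wu (2025) proposed *persuasive prediction* for this situation. A pair $(X,Y)$ is drawn from an unknown distribution $\mathcal D$. The sender sees $X$ and publishes a prediction, and $N$ receivers choose actions whose payoffs depend on $Y$. They assume that receivers follow any *decision-calibrated* prediction, and they learn the sender's best such predictor in a class. For one receiver, this matches a Bayesian sender restricted to the signals that the class induces.

**Public predictions for many receivers.** Their Bayesian comparison stops at one receiver, and there is an obstacle to extending it. Decision calibration protects a receiver who conditions only on their own recommended action. A public prediction also reveals what everyone else is advised to do, and a rational receiver can use that information. For the general model, two questions therefore remain. *Which condition on a learned predictor makes obedience rational without a common prior? Under that condition, how much of the Bayesian sender's utility do $n$ samples buy?*

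### 1.1 Our Results and Techniques

We require obedience to be approximately optimal whatever the receivers believe about $\mathcal D$, and call this *credibility*. All utilities are arbitrary bounded functions.

**Samples are equivalent to signals.** Consider a Bayesian sender who knows $\mathcal D$ but has only $K$ signals whose obedience may rely on the receivers' uncertainty about $Y$. Theorem 3.1 shows, for each $\mathcal D$ separately, that
$$
\text{best credible learner with } n \text{ samples}\quad\approx\quad\text{Bayesian sender with } K=n^2 \text{ signals}.
$$
Utilities and incentives agree up to $\epsilon$. The conversion between $K$ and $n^2$ loses factors polynomial in $1/\epsilon$, $\log N$ and the number of actions per receiver. The upper bound covers all learners, including improper ones and ones designed with $\mathcal D$ in mind.

The main step is a splitting lemma. Any scheme produced by a credible learner divides into two parts that are obeyed *separately*. One carries about $2\log_2 n$ bits about $X$. The other would be obeyed by receivers who saw $Y$.

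**Instance-optimal persuasive prediction.** The *batch regret* of a scheme is its expected regret on the empirical distribution of a fresh batch. Small batch regret implies credibility. Conversely, credibility from $n$ samples forces small batch regret at batch size about $n^2$.

We optimize the sender's utility under this constraint. For any finite class $\mathcal H$, the resulting algorithm uses $\widetilde O(n^2\log|\mathcal H|/\epsilon^3)$ samples and matches every credible $n$-sample learner over $\Delta(\mathcal H)$, on every distribution (Corollary 4.2). If a given class contains the conditional law of $Y$, a second learner matches all credible learners (Theorem 4.3). For that task, squaring the sample size is necessary (Proposition 4.4).

**The Bayesian benchmark with many receivers.** For $N$ independent copies of any finite game, we give an exact formula for the value of $2^{\rho N}$ samples (Theorem 5.1). It shows that matching the Bayesian sender can take exponentially many samples, even with binary actions and an additive objective. In contrast, polynomially many samples suffice at fixed accuracy if there are few outcomes, the sender cares only about actions, and the class is well specified (Theorem 5.3).

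### 1.2 Related Work

Our starting point is Tang et al. (2025), who build on the decision calibration of Zhao et al. (2021). Jain and Perchet (2024) and Feng and Tang (2025) also connect calibration with persuasion. Dughmi and Xu (2016, 2017) obtain approximately obedient schemes from samples for one receiver and for private signals. Their hardness result for public signals is computational. Zu, Iyer and Xu (2021) and Li and Lin (2024) study repeated persuasion with an unknown prior. To our knowledge, no earlier work characterizes the value of a sample in public persuasion.

The closest statistical work is Lee and Barber (2021). They show that distribution-free confidence intervals for $\mathbb E[Y\mid X]$ can shrink only when the effective support of $X$ is below $n^2$, and they suggest an application to binned calibration. Our Lemma 3.2 adapts the resampling argument of this literature (Barber, 2020; see also Gupta, Podkopaev and Ramdas, 2020). Gopalan et al. (2025) prove a square-root lower bound for auditing a fixed predictor's decision loss. In our setting the learner chooses a randomized channel, so there is no given support or partition to count. The splitting lemma extracts the limit on signals from incentives alone.

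Dughmi, Kempe and Qiang (2016) and Le Treust and Tomala (2019) study persuasion with an exogenous limit on communication. Here the limit arises from finite data. The function $W$ in Theorem 5.1 is Le Treust and Tomala's information-constrained value, with ties broken for the sender, and our evaluation of the benchmark follows their single-letter method.

## 2 Model and Preliminaries

**Schemes.** Let $\mathcal D$ be a distribution on a measurable space $\mathcal X\times\mathcal Y$. Receiver $i\in[N]$ has an action set $\mathcal A_i$ of size at most $m$, where $m\ge2$, and a utility $v_i:\mathcal A_i\times\mathcal Y\to[0,1]$. The sender has utility $u:\mathcal A\times\mathcal Y\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. Classical persuasion is the case $X=Y$.

A *scheme* $\pi$ publicly recommends the profile $a\in\mathcal A$ with probability $\pi(a\mid x)$. A *partial scheme* only needs $\sum_a\pi(a\mid x)\le1$. Its utility is
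$$U(\pi,\mathcal D)=\sum_a\mathbb E_{\mathcal D}[\pi(a\mid X)u(a,Y)].$$

**Receivers' Behavior Model.** Write $g_i(b,a,y)=v_i(b,y)-v_i(a_i,y)$ and $r_i(a,y)=\max_b g_i(b,a,y)$. The *regret* and *ex post regret* of a partial scheme are
$$
R_i(\pi,\mathcal D)=\sum_a\max_{b\in\mathcal A_i}\mathbb E_{\mathcal D}[\pi(a\mid X)g_i(b,a,Y)],\qquad
R_i^{\rm post}(\pi,\mathcal D)=\sum_a\mathbb E_{\mathcal D}[\pi(a\mid X)r_i(a,Y)].
$$
The first is the gain from the best deviation based on the public recommendation. The second also lets the deviation depend on $Y$.

We have $0\le R_i\le R_i^{\rm post}\le1$, and $R_i$ is convex and subadditive in $\pi$. All three functionals $U,R_i,R_i^{\rm post}$ are $1$-Lipschitz in the $L_1$ norm of the joint measure of $(a,Y)$. We omit $\mathcal D$ when it is clear.

A *learner* is a randomized map from $n$ i.i.d. samples to a scheme $\hat\pi$. The sender commits to $\hat\pi$ and publishes it.

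**Definition 2.1 (Credibility).** A learner is *$\gamma$-credible* if $\mathbb E\,R_i(\hat\pi,\mathcal D)\le\gamma$ for every $i$ and every $\mathcal D$, when it is trained on samples from $\mathcal D$.

This is exactly the condition that no receiver, with any belief about $\mathcal D$, expects to gain more than $\gamma$ by deviating. Indeed, given $(\mathcal D,\hat\pi)$, every deviation gains at most $R_i(\hat\pi,\mathcal D)$, and a receiver who is certain of $\mathcal D$ can gain that much. The requirement is in the spirit of robust mechanism design (Bergemann and Morris, 2005).

A numerical predictor $f$ induces a scheme through the receivers' best responses. If utilities are linear and $L$-Lipschitz in $y$, that scheme has $R_i\le2L\,\mathbb E\|\mathbb E[Y\mid f(X)]-f(X)\|_\infty$. Our upper bounds thus cover every forecaster with a distribution-free calibration guarantee. When $N=1$, $R_1$ is the swap regret of Tang et al.

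**Sender's Objective.** Let $\mathrm{Learn}_n(\mathcal D,\gamma)$ be the supremum of $\mathbb E\,U(\hat\pi,\mathcal D)$ over $\gamma$-credible learners with $n$ samples. We set $\sup\emptyset=-\infty$.

**Definition 2.2 (Bayesian sender with $K$ signals).** A *$K$-signal scheme* is a pair $\sigma=(\pi',\pi'')$ of partial schemes whose sum is a scheme, where $\pi'$ uses at most $K$ profiles. Put
$$U(\sigma)=U(\pi'+\pi''),\qquad G_i(\sigma)=R_i(\pi')+R_i^{\rm post}(\pi'').$$
Let $\mathrm{Bayes}_K(\mathcal D,\gamma)$ be the supremum of $\mathbb E\,U(\sigma)$ over lotteries on $K$-signal schemes with $\mathbb E\,G_i(\sigma)\le\gamma$ for all $i$.

Note that $R_i(\pi'+\pi'')\le G_i(\sigma)$. For $K\ge|\mathcal A|$ the benchmark is ordinary public persuasion,
$$\mathrm{Bayes}_\infty(\mathcal D,\gamma)=\sup\{U(\pi):R_i(\pi)\le\gamma\text{ for all }i\}.$$
The part $\pi''$ cannot be dropped. When $X=Y$, recommending the true best responses is credible without data and may use every profile.

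Throughout, $\gamma\ge0$, $\epsilon\in(0,1/2)$, and $C$ is a large absolute constant. The *default scheme* always recommends to each receiver the action with the best average utility on the sample. By Hoeffding's inequality, $C\log(Nm/\eta)/\eta^2$ samples make all its regrets at most $\eta$ with probability $1-\eta$.

## 3 An Equivalence between Samples and Signals

We first state the main theorem, then the three lemmas behind its upper bound. Proofs are in Appendix A.

**Theorem 3.1.** Fix any utilities $u,v_1,\dots,v_N$.

1. If $n\ge1$ and $K\ge Cn^2/\epsilon^4$, then for every $\mathcal D$,
$$\mathrm{Learn}_n(\mathcal D,\gamma)\le\mathrm{Bayes}_K(\mathcal D,\gamma+\epsilon)+\epsilon.$$
2. Let $\mathcal P$ be a finite family of distributions and $\ell=\ln(|\mathcal P|Nm/\epsilon)$. If $n\ge Cm^2(\sqrt{K\ell}+\ell)/\epsilon^2$, then one $(\gamma+\epsilon)$-credible learner has expected utility at least $\mathrm{Bayes}_K(\mathcal D,\gamma)-\epsilon$ for all $\mathcal D\in\mathcal P$. In particular, taking $\mathcal P=\{\mathcal D\}$,
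$$\mathrm{Bayes}_K(\mathcal D,\gamma)\le\mathrm{Learn}_n(\mathcal D,\gamma+\epsilon)+\epsilon.$$

The learner in part 2 depends on $\mathcal P$, but it remains credible outside $\mathcal P$. With one receiver, $K=m$ is no restriction, which explains why that case is easy. With $N$ receivers, the limit can bind until $K$ is exponential in $N$.

**Batch Regret.** Let $\mathcal D_B$ be the empirical distribution of a batch $B$. Define
$$R_i^M(\pi,\mathcal D)=\mathbb E_{B\sim\mathcal D^M}R_i(\pi,\mathcal D_B).$$
This is convex in $\pi$, and $R_i\le R_i^M$ by Jensen's inequality.

**Lemma 3.2.** If a $\gamma$-credible learner uses $n\ge1$ samples and $M\ge n^2/\eta$, then $\mathbb E\,R_i^M(\hat\pi,\mathcal D)\le\gamma+3\eta$ for all $i$ and $\mathcal D$.

**Splitting a Scheme.** Counting the profiles that $\pi$ uses does not help, since noise can spread a scheme over many profiles without conveying anything. We split by likelihood ratio instead. For $q(a)=\mathbb E\,\pi(a\mid X)$ and $\Lambda>0$, let
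$$\pi^{\rm lo}(a\mid x)=\pi(a\mid x)\,\mathbf 1\{\pi(a\mid x)\le\Lambda q(a)\},\qquad\pi^{\rm hi}=\pi-\pi^{\rm lo}.$$
Obedience of $\pi$ does not imply obedience of either part. Under a single profile, a few favorable contexts may compensate for many unfavorable ones. Batch regret rules this out, because a batch rarely contains those few contexts.

**Lemma 3.3 (Splitting).** For all $\pi,\mathcal D,M,\Lambda$ and $i$,
$$R_i(\pi^{\rm lo})+R_i^{\rm post}(\pi^{\rm hi})\le R_i^M(\pi)+2M/\Lambda.$$

**Compressing the Low Part.** A random codebook, as in soft covering (Cuff, 2013), turns the bound on likelihood ratios into a bound on signals.

**Lemma 3.4.** For every $K$, some lottery over $K$-signal schemes satisfies $\mathbb E\,U(\sigma)\ge U(\pi)-\sqrt{\Lambda/K}$ and, for all $i$,
$$\mathbb E\,G_i(\sigma)\le R_i(\pi^{\rm lo})+R_i^{\rm post}(\pi^{\rm hi})+\sqrt{\Lambda/K}.$$

These lemmas give part 1. For part 2, the learner certifies a candidate scheme by identity testing, which needs only about $\sqrt K$ samples.

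Publication of $\hat\pi$ matters for part 1. We make no claim about a sender who secretly redraws the training data for each prediction, as in Dughmi and Xu (2016).

## 4 A Minibatch Approach for Instance-Optimal Persuasive Prediction

We now remove the list of candidate distributions. Proofs are in Appendix B.

Let $\mathcal H$ be a finite class of schemes, such as the best responses to a class of predictors. For $f\in\Delta(\mathcal H)$, write $\pi_f=\sum_hf(h)h$. Define
$$\mathrm{OPT}_M(\mathcal H,\mathcal D,\gamma)=\sup\{U(\pi_f):R_i^M(\pi_f)\le\gamma\text{ for all }i\}.$$

**Theorem 4.1.** Given $T=\lceil C\log(|\mathcal H|Nm/\epsilon)/\epsilon^2\rceil$ batches of size $M$, Algorithm 1 is $(\gamma+\epsilon)$-credible. For every $\mathcal D$, its expected utility is at least $\mathrm{OPT}_M(\mathcal H,\mathcal D,\gamma)-\epsilon$.

Like the algorithm of Tang et al., ours is a game between a learner and an auditor. Our auditor receives a fresh batch in each round and fits its deviations to that batch. Both players run Hedge (Freund and Schapire, 1997).

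> **Algorithm 1: BatchPersuade.** Input: batches $B_1,\dots,B_T$ and tolerance $\gamma$. Set $\eta=\epsilon/5$.
>
> For each target $\tau\in\{0,\eta,2\eta,\dots\}\cap[0,1]$:
> 1. Let $f_1\in\Delta(\mathcal H)$ and $\lambda_1\in\Delta(\{0,\dots,N\})$ be uniform.
> 2. For $t=1,\dots,T$:
>    - Let $\phi_{t,i}:\mathcal A\to\mathcal A_i$ attain $R_i(\pi_{f_t},\mathcal D_{B_t})$.
>    - Set $c_{t,0}(h)=\tau-U(h,\mathcal D_{B_t})$. For $i\ge1$, set $c_{t,i}(h)=\mathbb E_{\mathcal D_{B_t}}\sum_ah(a\mid X)g_i(\phi_{t,i}(a),a,Y)-\gamma$. Extend these linearly to $\Delta(\mathcal H)$.
>    - Update $f_t$ by Hedge with losses $\sum_i\lambda_{t,i}c_{t,i}(h)$. Update $\lambda_t$ by Hedge with gains $c_{t,i}(f_t)$.
> 3. Accept $\tau$ if $\frac1T\sum_tc_{t,i}(f_t)\le2\eta$ for all $i\in\{0,\dots,N\}$.
>
> Output $\pi_{\bar f}$, where $\bar f=\frac1T\sum_tf_t$, for the largest accepted $\tau$. If none is accepted, output the default scheme.

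For deterministic schemes, a batch involves at most $M|\mathcal H|$ profiles. The running time is then polynomial in $|\mathcal H|,M,N,m$ and $1/\epsilon$. We do not claim oracle efficiency.

**Corollary 4.2.** Run Algorithm 1 with tolerance $\gamma+\epsilon$, so that it is $(\gamma+2\epsilon)$-credible. On every $\mathcal D$, its expected utility is at most $\epsilon$ below that of:

1. every $\gamma$-credible $n$-sample learner with outputs in $\Delta(\mathcal H)$, if $M\ge3n^2/\epsilon$;
2. every $\pi_f$ that can be written as a $K$-signal scheme with all $G_i\le\gamma$, if $M\ge2K\ln m/\epsilon^2$.

**Competing with All Learners.** If the conditional law of $Y$ lies in a known class, the competing schemes need not be restricted. The marginal of $X$ remains arbitrary and unknown.

**Theorem 4.3.** Let $\mathcal F$ be a finite class of maps $p:\mathcal X\to\Delta(\mathcal Y)$. There is a $(\gamma+\epsilon)$-credible learner using
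$$O\!\left(\frac{KNm\log(K/\epsilon)+\log|\mathcal F|}{\epsilon^2}\right)$$
samples whose expected utility is at least $\mathrm{Bayes}_K(\mathcal D,\gamma)-\epsilon$ whenever $\mathcal F$ contains the law of $Y$ given $X$.

By Theorem 3.1(1), this learner matches every credible $n$-sample learner using $\widetilde O(n^2Nm/\epsilon^6+\log|\mathcal F|/\epsilon^2)$ samples, up to $O(\epsilon)$ in utility and regret. In classical persuasion one can take $|\mathcal F|=1$. Even there, the square is necessary.

**Proposition 4.4.** For each $K=2^k$, there is a game with $k+1$ binary-action receivers, and a family of distributions $\mathcal D_z$ with $X=Y$ and values $V_z$, such that:

1. $\mathrm{Learn}_n(\mathcal D_z,\epsilon)\ge V_z-\epsilon$ for all $z$ and $\epsilon$, with $n=\widetilde O(\sqrt K/\epsilon^2)$;
2. a $\frac1{44}$-credible learner with expected utility at least $V_z-\frac1{44}$ for all $z$ needs at least $K/2$ samples.

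## 5 Matching the Bayesian Benchmark with Many Receivers

Theorem 3.1 turns questions about data into questions about communication. We give one negative and one positive application. Proofs are in Appendix C.

**Independent Problems.** Fix a one-receiver game with finite spaces, distribution $\mu$ and utilities $u_0,v_0$. Its $N$-fold product has $\mathcal D=\mu^N$, $v_i(a_i,y)=v_0(a_i,y_i)$ and $u(a,y)=\frac1N\sum_iu_0(a_i,y_i)$. Over schemes $\kappa$ of the base game, define
$$W(c)=\max\{U(\kappa):R(\kappa)=0,\ I(X;A)\le c\},\qquad W_{\rm post}=\sup\{U(\kappa):R^{\rm post}(\kappa)=0\}.$$
Here $A$ is the recommendation, and information is measured in bits.

**Theorem 5.1.** Let $\rho>0$ and $n_N=\lceil2^{\rho N}\rceil$. Then
$$\lim_{\gamma\downarrow0}\limsup_{N\to\infty}\mathrm{Learn}_{n_N}(\mu^N,\gamma)=\max\{W(2\rho),W_{\rm post}\},$$
and the same holds with $\liminf$. The limit is attained by learners that do not depend on $\mu$.

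**Example 5.2 ($N$ judges).** Each defendant is guilty independently with probability $0.3$, and the sender observes guilt. Each judge wants a correct verdict. The sender maximizes the fraction convicted. The Bayesian value is $0.6$, and $W_{\rm post}=0.3$.

The least informative obedient scheme that convicts with probability $t\le0.6$ has posterior $1/2$ upon conviction. With $H_2$ the binary entropy, its mutual information is
$$H_2(0.3)-t-(1-t)H_2\!\left(\frac{0.3-t/2}{1-t}\right).$$
This is about $0.057$ at $t=0.3$ and $0.2813$ at $t=0.6$. So for $\rho\le0.028$, no credible learner improves on full disclosure in the limit. The Bayesian value is reached exactly when $\rho\ge(H_2(0.3)-0.6)/2=0.1406\ldots$

For comparison, take the $2^N$ predictors $h_\omega(x)_i=\frac12\max(x_i,\omega_i)$, where $\omega\in\{0,1\}^N$. Their mixture under i.i.d. $\omega_i\sim\mathrm{Bernoulli}(3/7)$ is calibrated and earns $0.6$ when ties favor the sender. The guarantee of Tang et al. therefore gives utility $0.6-\epsilon$ from $\widetilde O(N/\epsilon^4)$ samples. By Theorem 5.1, their algorithm is not $\gamma$-credible for small constants $\gamma,\epsilon$ and large $N$.

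**Few Outcomes.** The exponential cost disappears when all receivers care about one outcome with few values.

**Theorem 5.3.** Suppose $|\mathcal Y|=d$ and $u$ depends only on $a$. For $K=d^{\lceil2\ln(2m)/\epsilon^2\rceil}$ and all $N$ and $\mathcal D$,
$$\mathrm{Bayes}_K(\mathcal D,\gamma+\epsilon)\ge\mathrm{Bayes}_\infty(\mathcal D,\gamma).$$
Hence, in the setting of Theorem 4.3 and for fixed $m$ and $\epsilon$, a $2\epsilon$-credible learner earns $\mathrm{Bayes}_\infty(\mathcal D,0)-\epsilon$ from $\mathrm{poly}(d,N,\log|\mathcal F|)$ samples.

The proof uses the posterior-sampling idea of Cheng et al. (2015).

## A Missing Proofs in Section 3

**Proof of Lemma 3.2.** Draw $n+M$ i.i.d. points from $\mathcal D$, and let $\mathcal D^+$ be their empirical distribution. Train the learner on $n$ of them, chosen by independent uniform indices. Credibility applies to each realization of $\mathcal D^+$, so $\mathbb E\,R_i(\hat\pi,\mathcal D^+)\le\gamma$.

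The indices are distinct except with probability at most $\binom n2/(n+M)\le\eta/2$. Since $R_i\in[0,1]$, conditioning on distinct indices raises the expectation by at most $\eta/2$. Under this conditioning, the training points are i.i.d. from $\mathcal D$, and the other $M$ points form an independent batch $B$. Replacing $\mathcal D^+$ by $\mathcal D_B$ changes $R_i$ by at most $2n/(n+M)\le2\eta$. ∎

**Proof of Lemma 3.3.** Let $B=((X_j,Y_j))_{j\le M}$ and $w_{ja}=\pi(a\mid X_j)/M$. Call $j$ *high for $a$* if $\pi(a\mid X_j)>\Lambda q(a)$, and *low for $a$* otherwise. By Markov's inequality, $j$ is high for $a$ with probability at most $1/\Lambda$. This probability is zero if $q(a)=0$.

Keeping these labels fixed, define for nonnegative arrays $z$
$$F(z)=\sum_a\max_b\sum_jz_{ja}\,g_i(b,a,Y_j),$$
$$F'(z)=\sum_a\Big[\max_b\sum_{j\text{ low for }a}z_{ja}\,g_i(b,a,Y_j)+\sum_{j\text{ high for }a}z_{ja}\,r_i(a,Y_j)\Big].$$
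Both are $1$-Lipschitz in $\ell_1$. We have $\mathbb EF(w)=R_i^M(\pi)$, and Jensen's inequality gives
$$\mathbb EF'(w)\ge R_i(\pi^{\rm lo})+R_i^{\rm post}(\pi^{\rm hi}).$$

Obtain $\tilde w$ from $w$ by zeroing the entry $(j,a)$ whenever some index $l\ne j$ is high for $a$. That event is independent of $w_{ja}$. Hence
$$\mathbb E\|w-\tilde w\|_1\le\sum_a\sum_j\frac{q(a)}M\cdot\frac{M-1}\Lambda\le\frac M\Lambda.$$

Now fix a profile $a$ and compare its contributions to $F(\tilde w)$ and $F'(\tilde w)$.

- If no index is high for $a$, the two expressions coincide.
- If exactly one index $j$ is high, both equal $w_{ja}r_i(a,Y_j)$.
- If two or more are high, both are zero.

So $F(\tilde w)=F'(\tilde w)$, and $F'(w)\le F(w)+2\|w-\tilde w\|_1$. Take expectations. ∎

**Proof of Lemma 3.4.** Draw $a^1,\dots,a^K$ i.i.d. from $q$. Define
$$\tilde\pi(a\mid x)=\frac{|\{k:a^k=a\}|}{Kq(a)}\,\pi^{\rm lo}(a\mid x)$$
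for $q(a)>0$. If $q(a)=0$, then $\pi^{\rm lo}(a\mid\cdot)=0$ and we set $\tilde\pi(a\mid\cdot)=0$.

The formulas for $U$ and $R_i$ extend to $\tilde\pi$. Each profile's term is multiplied by a nonnegative factor of mean one. Therefore $\mathbb E\,U(\tilde\pi)=U(\pi^{\rm lo})$ and $\mathbb E\,R_i(\tilde\pi)=R_i(\pi^{\rm lo})$.

It remains to repair the total mass. Let $t(x)=\sum_a\pi^{\rm lo}(a\mid x)$ and $\tilde t(x)=\sum_a\tilde\pi(a\mid x)$. Then $\tilde t(x)$ is an average of $K$ i.i.d. variables in $[0,\Lambda]$ with mean $t(x)\le1$. Its variance is at most $\Lambda/K$, so $\mathbb E|\tilde t(x)-t(x)|\le\sqrt{\Lambda/K}$.

Where $\tilde t(x)>t(x)$, let $\pi'=\tilde\pi\cdot t/\tilde t$. Elsewhere let $\pi'=\tilde\pi$. Let $\pi''$ be $\pi^{\rm hi}$ plus mass $(t(x)-\tilde t(x))_+$ on a fixed profile. Then $(\pi',\pi'')$ is a $K$-signal scheme. The mass removed or added at $x$ is $|\tilde t(x)-t(x)|$, so both claims follow from the Lipschitz property. ∎

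**Proof of Theorem 3.1(1).** Set $\eta=\epsilon/6$, $M=\lceil n^2/\eta\rceil$ and $\Lambda=M/\eta$. For large $C$ we have $K\ge\Lambda/\eta^2$. Train a $\gamma$-credible learner on $\mathcal D$, and apply Lemma 3.4 to its output. By the three lemmas, the resulting lottery has
$$\mathbb E\,G_i\le\gamma+3\eta+2\eta+\eta=\gamma+\epsilon,\qquad\mathbb E\,U(\sigma)\ge\mathbb E\,U(\hat\pi)-\eta.\qquad∎$$

**Proof of Theorem 3.1(2).** We use Theorem 2 of Diakonikolas et al. (2018). For a known distribution on $k$ points, there is a test using $O((\sqrt{k\log(1/\delta)}+\log(1/\delta))/\eta^2)$ samples that accepts that distribution and rejects any distribution at total variation distance at least $\eta$, each with probability at least $1-\delta$.

For each $\mathcal D'\in\mathcal P$ whose benchmark is feasible, fix a feasible lottery with utility $V(\mathcal D')\ge\mathrm{Bayes}_K(\mathcal D',\gamma)-\epsilon/4$. By Carathéodory's theorem applied to $(U,G_1,\dots,G_N)$, we may assume it uses at most $N+2$ schemes.

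Run each such scheme $\sigma=(\pi',\pi'')$ independently on each sample, recording the profile $a$ and the part that produced it. From each run, generate the following random variables.

- For each $i$ and $b\in\mathcal A_i$: the symbol $\bot$ if $\pi''$ was used, and otherwise $(a,\beta)$ with $\beta\sim\mathrm{Bernoulli}(v_i(b,Y))$.
- For each $i$: a bit with conditional mean $\mathbf 1\{\pi''\text{ was used}\}\,r_i(a,Y)$.
- A bit with conditional mean $u(a,Y)$.

Each variable takes at most $2K+1$ values. Test it against its law under $\mathcal D'$, with $\eta=\epsilon/(6m)$. Accept $\mathcal D'$ if all its tests accept. Output a fresh draw from the lottery of the accepted $\mathcal D'$ with the largest $V(\mathcal D')$. If none is accepted, output the default scheme.

There are at most $|\mathcal P|(N+2)(Nm+N+1)$ tests. For any true $\mathcal D$, with probability at least $1-\epsilon/2$, no test errs and the default scheme has regrets at most $\epsilon/2$. Assume this event, and let $\mathcal D'$ be accepted.

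Fix $\sigma$ in its lottery and a receiver $i$. Let $e(a,b)$ be the difference between the values of $\mathbb E[\pi'(a\mid X)v_i(b,Y)]$ under $\mathcal D$ and $\mathcal D'$. The first group of tests gives $\sum_a|e(a,b)|\le2\eta$ for each $b$. Hence
$$|R_i(\pi',\mathcal D)-R_i(\pi',\mathcal D')|\le\sum_a\max_b|e(a,b)-e(a,a_i)|\le\sum_{a,b}|e(a,b)|\le2m\eta.$$
The other tests show that $R_i^{\rm post}(\pi'')$ and $U(\sigma)$ change by at most $\eta$.

So under $\mathcal D$, the lottery has expected regrets at most $\gamma+\epsilon/2$ and utility at least $V(\mathcal D')-\eta$. If $\mathcal D\in\mathcal P$ has a feasible benchmark, then $\mathcal D$ itself is accepted. The failure event costs at most $\epsilon/2$ in regret and in utility, which proves both claims. ∎

## B Missing Proofs in Section 4

**Proof of Theorem 4.1.** No regret exceeds $1$, so we may take $\gamma\le1$. All payoffs then lie in $[-2,2]$. Hedge over $k$ experts has regret $O(\sqrt{T\log k})$ on every payoff sequence. Adding the two players' bounds gives, for every target and every $f$,
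$$\max_i\frac1T\sum_tc_{t,i}(f_t)\le\frac1T\sum_t\sum_i\lambda_{t,i}c_{t,i}(f)+\eta.\tag{1}$$

Define the convex functions $\bar c_0(f)=\tau-U(\pi_f)$ and $\bar c_i(f)=R_i^M(\pi_f)-\gamma$ for $i\ge1$. Both $f_t$ and $\lambda_t$ are determined by earlier batches. Conditionally on those batches, $c_{t,i}(f_t)$ has mean $\bar c_i(f_t)$. For fixed $f$, the conditional mean of $c_{t,i}(f)$ is at most $\bar c_i(f)$, because $\phi_{t,i}$ is one of the deviations in the definition of $R_i(\pi_f,\mathcal D_{B_t})$.

If the benchmark is feasible, let $f^*$ attain it and let $\tau^*$ be the largest target at most $U(\pi_{f^*})$. By Azuma's inequality and a union bound, the following hold together with probability at least $1-\eta$.

- For every target and every $i$, $\ \frac1T\sum_t\bar c_i(f_t)\le\frac1T\sum_tc_{t,i}(f_t)+\eta$.
- For the target $\tau^*$, $\ \frac1T\sum_t\sum_i\lambda_{t,i}c_{t,i}(f^*)\le\eta$.
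- The default scheme has regrets at most $\eta$.

By convexity, each accepted target has $\bar c_i(\bar f)\le3\eta$ for all $i$. Its scheme thus has utility at least $\tau-3\eta$ and regrets $R_i\le R_i^M\le\gamma+3\eta$. By (1), $\tau^*$ is accepted. Including the failure event, expected regrets are at most $\gamma+4\eta$ and expected utility is at least $\mathrm{OPT}_M-5\eta$. ∎

**Proof of Corollary 4.2.** It suffices to show that each competitor's utility is at most $\mathrm{OPT}_M(\mathcal H,\mathcal D,\gamma+\epsilon)$.

For part 1, let $f^*$ be the mean of the competitor's output under $\mathcal D$. It has the same expected utility. By convexity and Lemma 3.2, $R_i^M(\pi_{f^*})\le\gamma+\epsilon$.

For part 2, we have $R_i(\pi_f,\mathcal D_B)\le R_i(\pi',\mathcal D_B)+R_i^{\rm post}(\pi'',\mathcal D_B)$. The first term is a maximum, over at most $m^K$ deviation maps, of averages of $M$ i.i.d. variables in $[-1,1]$. The sub-Gaussian maximal inequality gives $R_i^M(\pi_f)\le G_i+\sqrt{2K\ln m/M}\le\gamma+\epsilon$. ∎

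**Proof of Theorem 4.3.** Set $\eta=\epsilon/4$ and $\delta=\eta/(K+1)$.

*A finite set of rules.* Fix a set $\mathcal K$ of at most $K$ profiles. A $K$-signal scheme with $\pi'$ supported on $\mathcal K$ is a randomized map from $\mathcal X$ to the disjoint union $\mathcal K\sqcup\mathcal A$. For $s$ in this union, let $\psi(s,y)$ have the coordinates

- $u(s,y)$;
- $\mathbf 1\{s\text{ lies in the second part}\}\,r_i(s,y)$, for each $i$;
- $\mathbf 1\{s\text{ is }a\text{ in the first part}\}\,g_i(b,a,y)$, for each $a\in\mathcal K$, $i$ and $b$.

There are $k\le KNm+N+1$ coordinates, all in $[-1,1]$. Let $\Psi(\sigma)$ be the mean of $\psi$ under $\sigma$ and $\mathcal D$. Changing $\Psi$ by $\delta$ in $\ell_\infty$ changes $U$ and each $G_i$ by at most $\eta$.

Let $\mathcal W$ be a $(\delta/2)$-net, in $\ell_1$, of the unit $\ell_1$ ball of $\mathbb R^k$, with $|\mathcal W|\le(5/\delta)^k$. For $w\in\mathcal W$ and $p\in\mathcal F$, define the rule
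$$\sigma_{w,p}(x)=\arg\max_s\mathbb E_{y\sim p(x)}\langle w,\psi(s,y)\rangle,$$
with ties broken in a fixed order.

Suppose $p$ is the true conditional law. For any $\sigma$, and any $w$ in the ball with nearest net point $w'$,
$$\langle w,\Psi(\sigma)\rangle\le\langle w',\Psi(\sigma_{w',p})\rangle+\delta/2\le\langle w,\Psi(\sigma_{w',p})\rangle+\delta.$$
By the minimax theorem, $\Psi(\sigma)$ is within $\delta$ in $\ell_\infty$ of the convex hull of the vectors $\Psi(\sigma_{w',p})$. Let $\Sigma$ be the union, over $\mathcal K$, of the sets of mixtures of these rules. Then every $K$-signal scheme has a counterpart in $\Sigma$ whose $U$ and $G_i$ are within $\eta$ of its own.

*Estimation.* Fix $\mathcal K$. The functional $G_i$ is a maximum, over at most $m^K$ deviation maps, of means of functions in $[-1,1]$ that are linear in the scheme. Apply Hoeffding's inequality with a union bound over $\mathcal K,w,p,i$ and these maps. The logarithm of their number is $O(KNm\log(K/\epsilon)+\log|\mathcal F|)$. So for any $\mathcal D$, with probability at least $1-\eta$, the empirical values of $U$ and all $G_i$ are $\eta$-accurate throughout $\Sigma$, and the default scheme has regrets at most $\eta$.

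The learner maximizes empirical utility over lotteries on $\Sigma$ with empirical $\mathbb E\,G_i\le\gamma+2\eta$ for all $i$, and outputs a draw from the maximizer. If none is feasible, it outputs the default scheme. Its expected regrets are at most $\gamma+4\eta$ for every $\mathcal D$.

If $\mathcal F$ contains the conditional law, the counterpart of any benchmark lottery is empirically feasible on the good event. The utility loss is then at most $\eta$ from approximation, $2\eta$ from estimation and $\eta$ from failure. ∎

**Proof of Proposition 4.4.** Let $X=Y=(j,\xi)\in\{0,1\}^k\times\{0,1\}$. Each receiver earns $1$ for matching their own bit. Call the last receiver the judge. The sender earns $1$ when the profile is $(j,1)$.

For $z\in\{0,1\}^K$, let $\mathcal D_z$ have $j$ uniform and $\Pr[\xi=1\mid j]=z_j/2$. Put $V_z=\frac1K\sum_jz_j$. Recommending $(j,z_j)$ uses $K$ profiles, has zero regret and earns $V_z$. Part 1 follows from Theorem 3.1(2).

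For part 2, fix $z$ and a scheme $\pi$. Let $R$ be the judge's regret and $s=V_z-U(\pi)$. Let $e$ be the probability that the judge is told $1$ while the other recommendations do not spell $j$. Put $t_j=\pi((j,1)\mid(j,0))$ and
$$E_0=\frac1K\sum_{j:z_j=0}t_j,\qquad E_1=\frac1K\sum_{j:z_j=1}(1-t_j).$$
We use three inequalities.

- The judge is told $1$ with probability $U+e$, and $\Pr[\xi=1]=V_z/2$. Always playing $0$ therefore gains at least $U+e-V_z$. So $e\le R+s$.
- Switching to $0$ on the profiles $(j,1)$ with $z_j=0$ gains at least $E_0-e$. So $E_0\le2R+s$.
- We have $U\le E_0+V_z-E_1/2$. So $E_1\le2E_0+2s$.

Together they give $\frac1K\sum_j|t_j-z_j|=E_0+E_1\le6R+5s$. For a learner as in part 2, the expectation of this quantity is at most $11/44=1/4$.

Now draw $z$ uniformly. Given the sample, $z_j$ is uniform for each of the at least $K-n$ unseen indices $j$. The same expectation is thus at least $\frac12(1-n/K)$. Hence $n\ge K/2$. ∎

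## C Missing Proofs in Section 5

**Proof of Theorem 5.1.** Regret and mutual information are convex in $\kappa$, and a constant best response is feasible at $c=0$. So $W$ is finite and concave, hence continuous on $(0,\infty)$. Write $W^*(c)=\max\{W(c),W_{\rm post}\}$. Logarithms are base $2$.

*Upper bound.* Fix $c>2\rho$ and $\zeta>0$. Let $\mathcal Q$ be the compact set of laws $Q(x,a)\mu(y\mid x)$ in the base game, with $x$ in the support of $\mu_X$. The functionals $U,R,R^{\rm post}$ are defined on $\mathcal Q$ as before. Put
$$\Gamma(Q)=\mathrm{KL}(Q_X\|\mu_X),\qquad\mathcal I(Q)=\mathrm{KL}(Q_{XA}\|\mu_X\otimes Q_A),$$
$$\Phi'=R+(\mathcal I-c)_++\Gamma,\qquad\Phi''=R^{\rm post}+\Gamma.$$
These functions are continuous. If $\Phi'$ or $\Phi''$ vanishes at $Q$, then $U(Q)\le W^*(c)$. Both are therefore bounded away from zero on the compact set $\{U\ge W^*(c)+\zeta\}$. So there is a constant $L$, independent of $N$ and $\gamma$, with
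$$U(Q)\le W^*(c)+\zeta+L\min\{\Phi'(Q),\Phi''(Q)\}\quad\text{for all }Q\in\mathcal Q.\tag{2}$$

Take a $K$-signal scheme $\sigma$ of the product game with $K\le2^{cN}$. Let $E$ be the event that $\pi'$ is used, and let $\alpha=\Pr[E]$. Let $J$ be uniform on $[N]$. Let $Q'$ and $Q''$ be the laws of $(X_J,Y_J,A_J)$ given $E$ and given $E^c$, ignoring an event of probability zero. Both lie in $\mathcal Q$, and
$$U(\sigma)=\alpha U(Q')+(1-\alpha)U(Q''),\qquad\frac1N\sum_iG_i(\sigma)\ge\alpha R(Q')+(1-\alpha)R^{\rm post}(Q'').$$
The inequality restricts all receivers to one common deviation that depends only on their own recommendation.

For any event $F$ of positive probability, the law of $X$ given $F$ has density at most $1/\Pr[F]$ with respect to $\mu_X^N$. Relative entropy to a product measure is superadditive, so
$$\sum_i\mathrm{KL}(\mathrm{Law}(X_i\mid F)\,\|\,\mu_X)\le\log(1/\Pr[F]).$$
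Apply this to $E$, to $E^c$ and to each $E\cap\{A=a\}$. By convexity of relative entropy,
$$\Gamma(Q')\le\frac{\log(1/\alpha)}N,\qquad\Gamma(Q'')\le\frac{\log(1/(1-\alpha))}N,$$
$$\mathcal I(Q')\le\frac{H(A\mid E)+\log(1/\alpha)}N\le c+\frac{\log(1/\alpha)}N.$$
Use (2) with $\Phi'$ for $Q'$ and with $\Phi''$ for $Q''$. Since $t\log(1/t)\le1$ on $(0,1]$,
$$U(\sigma)\le W^*(c)+\zeta+L\Big(\frac1N\sum_iG_i(\sigma)+\frac3N\Big).$$

This inequality passes to lotteries. Theorem 3.1(1) with $\epsilon=\gamma$ gives, for large $N$,
$$\mathrm{Learn}_{n_N}(\mu^N,\gamma)\le W^*(c)+\zeta+L(2\gamma+3/N)+\gamma.$$
Let $N\to\infty$, then $\gamma\downarrow0$, then $\zeta\downarrow0$, and finally $c\downarrow2\rho$.

*Lower bound.* Fix $0<c<c'<2\rho$ and a small $\gamma>0$. Let $K=\lceil2^{c'N}\rceil$. If $R^{\rm post}(\kappa)=0$, then $(0,\kappa^{\otimes N})$ is a $K$-signal scheme with all $G_i=0$ and utility $U(\kappa)$.

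Next let $\kappa$ attain $W(c)$, and put $\pi=\kappa^{\otimes N}$. By independence, $R_i(\pi)=0$ for all $i$. Split $\pi$ at $\Lambda=2^{(c+c')N/2}$. The quantity $\log(\pi(A\mid X)/q(A))$ is a sum of $N$ i.i.d. bounded terms with mean at most $c$. By the law of large numbers, $\pi^{\rm hi}$ has mass $o(1)$. Hence $R_i(\pi^{\rm lo})+R_i^{\rm post}(\pi^{\rm hi})=o(1)$ uniformly in $i$. With Lemma 3.4, the two constructions give
$$\mathrm{Bayes}_K(\mu^N,\gamma/4)\ge W^*(c)-o(1).$$

Let $\mathcal P$ consist of the products $\nu^N$, where $\nu$ ranges over a total variation net of the base distributions with radius $1/(N^2n_N)$. Then $\log|\mathcal P|=O(N)$. For large $N$, Theorem 3.1(2) applies with $n_N$ samples, tolerance $\gamma/2$ and accuracy $\gamma/2$. It gives a $\gamma$-credible learner that does not depend on $\mu$.

Some $\nu^N\in\mathcal P$ is within $1/(Nn_N)$ of $\mu^N$. For this $\nu$, we have $\mathrm{Bayes}_K(\nu^N,\gamma/2)\ge W^*(c)-o(1)$. The learner's expected utilities under $\nu^N$ and $\mu^N$ differ by at most $(n_N+1)/(Nn_N)=o(1)$. It therefore earns $W^*(c)-\gamma/2-o(1)$ under $\mu^N$. Let $\gamma\downarrow0$ and $c\uparrow2\rho$. ∎

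**Proof of Theorem 5.3.** Take a scheme with all regrets at most $\gamma$. Let $A$ be its recommendation and $p$ the law of $Y$ given $A$. Extend $v_i(b,\cdot)$ linearly to $\Delta(\mathcal Y)$.

Given $A$, draw a tuple $Z$ of $k=\lceil2\ln(2m)/\epsilon^2\rceil$ fresh independent outcomes from $p$. Let $\hat p$ be their empirical distribution. The sub-Gaussian maximal inequality gives, for each $i$,
$$\mathbb E\max_b|v_i(b,\hat p)-v_i(b,p)|\le\sqrt{\ln(2m)/(2k)}\le\epsilon/2.$$

For each possible tuple $z$, draw in advance a profile $a^z$ from the law of $A$ given $Z=z$. The new scheme generates $A$ and $Z$, then recommends $A'=a^Z$. This is a lottery over schemes with at most $d^k$ profiles, and we take $\pi''=0$. Since $(A',Z)$ and $(A,Z)$ have the same law, the sender's utility is unchanged.

Given $A$, the outcome $Y$ is independent of $Z$ and of the table $(a^z)$. So obedience earns receiver $i$
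$$\mathbb E\,v_i(A_i',p)\ge\mathbb E\,v_i(A_i',\hat p)-\epsilon/2=\mathbb E\,v_i(A_i,\hat p)-\epsilon/2\ge\mathbb E\,v_i(A_i,p)-\epsilon.$$
Any deviation based on the table and $A'$ earns at most $\mathbb E\max_bv_i(b,p)\le\mathbb E\,v_i(A_i,p)+\gamma$. Hence $\mathbb E\,G_i\le\gamma+\epsilon$.

For the sample bound, take $\gamma=0$ and apply Theorem 4.3 with tolerance $\epsilon$. ∎
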